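# Finite Viability Algorithms for Sampled Ecosystem Management Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ interacting species, each harvested by its own effort, under minimal biomass and catch thresholds. When the thresholds are sustainable at the minimal biomasses, and harvesting one species does not affect the others within a period, the viability algorithm is known to stop after one step. We ask what happens when the species interact in continuous time while efforts are held constant over each period. We treat short periods, bounded sets of initial states, interactions of fixed sign, and thresholds that are strictly sustainable at the minimal biomasses.

The number of steps is bounded independently of the period, for every model with a given sign pattern, if and only if the pattern has no cycle in which harm and help alternate. For a food web, this means no directed cycle of even length. In that case $n-1$ steps suffice, and some patterns need them all. With an arbitrarily small margin on catches, the horizon drops to the length of a longest alternating chain, and no Lotka–Volterra model can do with less. With an alternating cycle, the algorithm may never stop.

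**Key words:** viability kernel; sampled-data control; finite determination; food web; even cycle.

## 1 Introduction

We are concerned with control systems $\dot x=F(x,u)$ whose control is revised only at dates $0,h,2h,\dots$, and which must meet state and control constraints at each of these dates. The initial states from which this can be done forever form the viability kernel (Aubin, 1991). It is approached from above by the sets of states that can meet the constraints for $k$ periods (Saint-Pierre, 1994). Whether some finite $k$ gives the kernel exactly is a classical question for linear systems (Gilbert and Tan, 1991; Blanchini, 1999). For sampled systems, one usually settles for approximations (Kaynama, Gillula and Tomlin, 2014). In resource management, exact descriptions have been obtained from monotonicity (De Lara, Doyen, Guilbaud and Rochet, 2007), a property that predator–prey dynamics lack.

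Ocaña, De Lara, Oliveros-Ramos and Tam (2009) found a nonlinear, nonmonotone class of ecosystem models in which one step is enough. Each species has its own effort, and the minimal catches can be sustained when all stocks are at their minimal biomasses. Their proof harvests every stock down to its threshold at once. The result underlies the ecosystem viable yields of De Lara, Ocaña, Oliveros-Ramos and Tam (2012); see also Regnier and De Lara (2014). It requires that, within a period, the effort on one species have no effect on the others. The authors justify this by taking the period short.

However, bringing a stock down to its threshold in time $h$ takes an effort of order $1/h$. The resulting change in the growth rates of the other species does not vanish with $h$. We therefore ask: *for which ecosystems does a finite algorithm survive when these effects are kept, and how many steps does it take?* We have not found this question in the literature.

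We answer it for short periods and bounded sets of initial states, assuming that interactions have fixed signs and that the growth condition of Ocaña et al. holds strictly. The obstacle is that a species at its threshold may need one abundant species to offset the damage done by another. Chains of such dependencies delay the algorithm, and cycles of them can prevent it from stopping.

- Without alternating cycles, the kernel is obtained after $n-1$ steps (Proposition 4). For each $n$, some model needs them all (Proposition 10).
- Every sign pattern with an alternating cycle carries a model for which the number of steps is unbounded as $h\to0$. If the pattern is reduced to the cycle, the algorithm for that model never stops (Proposition 5).
- Without alternating cycles, and with any positive margin on catches, $m$ steps suffice, where $m$ is the length of a longest alternating chain. This is optimal for *every* Lotka–Volterra model with that pattern (Propositions 4 and 9).

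In particular, one step is never enough for a Lotka–Volterra food chain of four or more species, however short the period. We borrow from Ocaña et al. the idea of steering to the minimal biomasses. Criteria that depend on signs alone have a long history in matrix theory, where even cycles also appear (Klee, Ladner and Manber, 1984).

Section 2 fixes the vocabulary. Section 3 treats generic models, then food webs and Lotka–Volterra systems. Section 4 returns to the Peruvian hake–anchovy example.

## 2 Sampled-data viability

Let $f_h(x,u)$ be the state reached at time $h$ from $x$ under the constant control $u$. Controls for which the solution blows up by time $h$ are excluded. Let $\mathbb D$ be a set of acceptable state–control pairs, and let $\mathbb V_0$ be its projection on the state space.

A transition $x\to x'$ is *acceptable* if $x'\in\mathbb V_0$ and $x'=f_h(x,u)$ for some $u$ with $(x,u)\in\mathbb D$. An *acceptable path* is a sequence of acceptable transitions.

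We write $\mathbb V^h_k$ for the set of states of $\mathbb V_0$ from which there is an acceptable path of $k$ transitions. The *viability kernel* $\mathbb V^h$ is the set of states from which there is an infinite one; these states are called *viable*. The *viability algorithm* is the recursion
$$
\mathbb V^h_0=\mathbb V_0,\qquad \mathbb V^h_{k+1}=\{x\mid x\to x'\text{ is acceptable for some }x'\in\mathbb V^h_k\}.
$$
We have $\mathbb V^h\subset\mathbb V^h_{k+1}\subset\mathbb V^h_k$. A state joined to a viable state by an acceptable path is itself viable.

## 3 Viable control of generic sampled ecosystem models

### 3.1 Dynamics, constraints and signs

There are $n\ge2$ species, with biomasses $x_i$ and efforts $u_i$. The dynamics is
$$
\dot x_i=x_i\big(g_i(x)-u_i\big),\qquad i=1,\dots,n, \tag{1}
$$
where $g$ is locally Lipschitz on $[0,\infty)^n$. Given minimal biomasses $b_i>0$ and minimal catch rates $Y_i\ge0$, the acceptable set is that of Ocaña et al. (2009):
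$$
\mathbb D=\{(x,u)\mid x_i\ge b_i,\ u_ix_i\ge Y_i\text{ for all }i\}.
$$
Their model includes the Euler scheme of (1), whereas we use the exact flow. A *model* is a triple $(g,b,Y)$ that satisfies their growth condition strictly:
$$
\gamma_i:=g_i(b)-Y_i/b_i>0\quad\text{for all }i. \tag{2}
$$
The effort $g(b)$ then keeps the system at $b$, so $b$ is viable.

Operations and inequalities on vectors are componentwise. We put $B_M=\{x\mid b\le x\le M\mathbf 1\}$, for $M\ge\max_i b_i$. Only initial states will be restricted to $B_M$. The notation $\mathbb V^h_k(Y+\varepsilon)$ refers to the catch thresholds $Y_i+\varepsilon$, for which (2) is not required. "For small $h$" means for all $h\le h_0$, where $h_0>0$ depends on the data already fixed.

The model has *sign pattern* $\sigma=(\sigma_{ij})_{i\ne j}$ if, on $\{x\ge b\}$, the function $g_i$ is

- strictly decreasing in $x_j$ when $\sigma_{ij}=-1$ ($j$ *harms* $i$);
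- strictly increasing in $x_j$ when $\sigma_{ij}=+1$ ($j$ *helps* $i$);
- independent of $x_j$ when $\sigma_{ij}=0$.

The dependence of $g_i$ on $x_i$ is unrestricted.

An *alternating chain of length* $\ell$ is a list of distinct species $j_1,i_1,\dots,j_\ell,i_\ell$ such that
$$
j_a\text{ harms }i_a\quad(1\le a\le\ell),\qquad j_{a+1}\text{ helps }i_a\quad(1\le a<\ell).
$$
It is an *alternating cycle* if, in addition, $j_1$ helps $i_\ell$. This forces $\ell\ge2$. We denote by $m$ the largest length of an alternating chain, with $m=0$ if there is none. Thus $m\le n/2$.

### 3.2 Acceptable paths for short periods

We first eliminate the efforts. Put
$$
G(x,x')=\int_0^1 g\big(x^{1-s}x'^{\,s}\big)\,ds,\qquad \Gamma_i(x,x')=G_i(x,x')-Y_i/x_i .
$$

**Proposition 1.** *Fix $M$. For small $h$, there is a continuous function $G^h=G+O(h)$ on $B_M\times B_M$ such that, for $x,x'\in B_M$, the transition $x\to x'$ is acceptable if and only if*
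$$
\log x_i'-\log x_i\le h\big(G_i^h(x,x')-Y_i/x_i\big)\quad\text{for all }i. \tag{3}
$$
*The effort is then $u=h^{-1}\log(x/x')+G^h(x,x')$. Moreover, every acceptable transition from $x\in B_M$ satisfies $x'\le(1+O(h))x$.*

**Proof.** Let $\Lambda$ bound $g\circ\exp$ and its Lipschitz constant on $(-\infty,\log 2M]^n$, in the maximum norm. Take $2h\Lambda<\log2$. A solution of (1) that starts in $B_M$ with $u\ge0$ stays below $e^{h\Lambda}x$ up to time $h$. This gives the last assertion.

For continuous $q:[0,1]\to(-\infty,\log2M]^n$, consider the equation
$$
q(s)=(1-s)\log x+s\log x'+h\Big[\int_0^s g(e^{q})-s\int_0^1g(e^{q})\Big]. \tag{4}
$$
Its right-hand side is a contraction of this set of functions into itself. Hence (4) has a unique solution, which depends continuously on $(x,x')$. It lies within $2h\Lambda$ of the segment from $\log x$ to $\log x'$.

Set $G^h=\int_0^1g(e^q)$. Differentiating (4) shows that $\tau\mapsto e^{q(\tau/h)}$ solves (1) with the stated effort. Conversely, a solution of (1) from $x$ to $x'$ with constant $u\ge0$ gives a solution of (4), so it has that effort. Finally, (3) is the inequality $u_ix_i\ge Y_i$. $\square$

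By (3), a stock can fall by any amount in one period, but can rise only by $O(h)$. This suggests measuring biomass on two scales.

A *limit state* is a pair $(z,\xi)$ with $z\ge b$ and $\xi\in[0,\infty]^n$, such that $\xi_i=\infty$ whenever $z_i>b_i$. Species $j$ is *abundant* if $z_j>b_j$. Species $i$ is *critical* if $\xi_i<\infty$. No species is both.

Given periods $h_\nu\to0$, we say that states $x_\nu\ge b$ *converge to* $(z,\xi)$ if
$$
x_\nu\to z\quad\text{and}\quad h_\nu^{-1}\log(x_\nu/b)\to\xi .
$$
Every bounded sequence has a convergent subsequence. Every limit state is the limit, as $h\to0$, of the states
$$
x^h_i=b_ie^{h\xi_i}\ \ (i\text{ critical}),\qquad x_i^h=z_ie^{\sqrt h}\ \ (\text{otherwise}). \tag{5}
$$

A *plan* of length $K$ from $(z,\xi)$ is a sequence $z=z(0)\ge z(1)\ge\dots\ge z(K)\ge b$. Along a plan, species that are not abundant stay at their thresholds. The *reserve* of a critical species $i$ at time $t$ is
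$$
\rho_i(t)=\xi_i+\sum_{s=0}^{t-1}\Gamma_i\big(z(s),z(s+1)\big).
$$
The plan is *feasible* if all reserves at times $1,\dots,K$ are nonnegative. It is *strictly feasible* if they are all positive.

**Proposition 2.** *Let $x_\nu$ converge to $(z,\xi)$.*

*(i) Acceptable paths of $K$ transitions from the $x_\nu$ form a bounded sequence, and each of its limit points is a feasible plan.*

*(ii) If there is a strictly feasible plan of length $K$, then $x_\nu\in\mathbb V_K^{h_\nu}$ for large $\nu$. If moreover $K\ge1$ and the plan ends at $b$, then for large $\nu$ there is an acceptable path of $K$ transitions from $x_\nu$ to $b$.*

**Proof.** (i) The last assertion of Proposition 1 shows that the paths are bounded and that their limits are nonincreasing. Sum (3) up to time $t$, use $x_{\nu,i}(t)\ge b_i$, divide by $h_\nu$ and pass to the limit.

(ii) Choose $\eta>0$ with $K\eta$ smaller than every reserve at times $1,\dots,K$. Put $x_\nu(0)=x_\nu$. For $1\le t\le K$, define
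$$
\log\frac{x_{\nu,i}(t)}{b_i}=\min\Big\{\log\frac{x_{\nu,i}}{b_i},\ \log\frac{z_i(t)}{b_i}+\sqrt{h_\nu}\Big\}+h_\nu\sum_{s<t}\Big(\Gamma_i\big(z(s),z(s+1)\big)-\eta\Big).
$$
Then $x_\nu(t)\to z(t)$. Divided by $h_\nu$, the right-hand side tends to $\rho_i(t)-t\eta>0$ if $i$ is critical, and to $+\infty$ otherwise. Hence $x_\nu(t)\ge b$ for large $\nu$.

The minimum is nonincreasing in $t$. So the increment of $\log x_{\nu,i}$ from $t$ to $t+1$ is at most $h_\nu(\Gamma_i(z(t),z(t+1))-\eta)$, and (3) holds for large $\nu$. If $z(K)=b$, replacing $x_\nu(K)$ by $b$ lowers the last increment and leaves the limit unchanged. $\square$

### 3.3 Expression of the viability kernel without alternating cycles

Suppose that $\sigma$ has no alternating cycle, and fix a limit state. Form a directed graph on its abundant and critical species. For $j$ abundant and $i$ critical, draw a *harm arc* $j\to i$ if $j$ harms $i$, and an arc $i\to j$ if $j$ helps $i$. A directed cycle would be an alternating cycle, so this graph is acyclic.

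The *depth* $d(v)$ of a vertex is the largest number of harm arcs on a directed path ending at $v$. Let $d^*$ be the largest depth, with $d^*=0$ if the graph is empty. For $j$ abundant and $i$ critical,
$$
j\text{ harms }i\ \Rightarrow\ d(j)<d(i),\qquad j\text{ helps }i\ \Rightarrow\ d(j)\ge d(i). \tag{6}
$$
Also, $d^*$ is at most $m$, and at most the number of abundant species.

**Proposition 3.** *There is a strictly feasible plan of length $d^*+1$ ending at $b$ in each of the following cases:*

*(i) $d^*=0$;*

*(ii) there is a strictly feasible plan of length at least $d^*$;*

*(iii) $d^*\geq1$, and there is a feasible plan of length at least $d^*$ with $z_j(1)>b_j$ for every abundant $j$.*

The construction brings the abundant species to their thresholds in order of depth. In a food chain it works downwards from the top. It is a deliberate form of "fishing down the food web", to borrow the phrase of Pauly et al. (1998).

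**Proof.** Let $z(\cdot)$ be the given plan; in case (i), take the plan of length $0$. For numbers $\epsilon_1\ge\dots\ge\epsilon_{d^*}\ge0$, define $w(0)=z$ and, for $1\le t\le d^*+1$,
$$
w_j(t)=\begin{cases}\max\{b_j,\ z_j(t)-\epsilon_{d(j)}\}&\text{if $j$ is abundant and }t\le d(j),\\ b_j&\text{otherwise.}\end{cases}
$$
This is a plan ending at $b$. Let $i$ be critical, of depth $r$.

If $t\ge r$, then by (6) every species that harms $i$ is at its threshold at times $t$ and $t+1$. Hence
$$
\Gamma_i(w(t),w(t+1))\ge\gamma_i>0 .
$$
It therefore suffices to make the reserves of $i$ positive at times $1,\dots,r$. In particular, case (i) is settled.

If $t<r$ and $\epsilon_r=0$, then by (6) the species that help $i$ have the same biomasses in $w$ and $z(\cdot)$ at times $t$ and $t+1$. Those that harm $i$ are no larger in $w$. Hence
$$
\Gamma_i(w(t),w(t+1))\ge\Gamma_i(z(t),z(t+1)). \tag{7}
$$
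Taking every $\epsilon_r=0$ settles case (ii).

In case (iii), we choose positive $\epsilon_1,\epsilon_2,\dots$ in turn. Suppose that $\epsilon_1,\dots,\epsilon_{r-1}$ have been chosen, and set the others to zero for the moment. Each critical $i$ of depth $r\ge1$ is harmed by an abundant $j$ of smaller depth. For this $j$ we have $w_j(1)<z_j(1)$, because $z_j(1)>b_j$. So (7) is strict at $t=0$, and the reserves of $i$ at times $1,\dots,r$ are positive.

By continuity, we can choose $\epsilon_r>0$, no larger than its predecessors, so that this remains true for all critical species of depth $r$ whenever the later parameters lie in $[0,\epsilon_r]$. The induction gives the required plan. $\square$

**Proposition 4.** *Consider a model whose sign pattern has no alternating cycle, and fix $M$.*

*(i) For small $h$,*
$$
\mathbb V^h\cap B_M=\mathbb V^h_{n-1}\cap B_M ,
$$
*and every state of this set is joined to $b$ by an acceptable path of $n$ transitions.*

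*(ii) For every $\varepsilon>0$, and for small $h$,*
$$
\mathbb V_m^h(Y+\varepsilon)\cap B_M\subset\mathbb V^h(Y)\subset\mathbb V^h_m(Y).
$$

Part (i) is an exact equality, boundary points included. This is where the difficulty lies. At a boundary point there may be no slack, and within a period each effort can affect every species through indirect interactions of uncontrolled sign. The proof finds a period in which slack can be created.

**Proof.** (i) Since $b$ is viable, it suffices to show that every state of $\mathbb V^h_{n-1}\cap B_M$ can be joined to $b$ in at most $n$ transitions. Suppose that this fails for states $x_\nu$ and periods $h_\nu\to0$.

Take acceptable paths $x_\nu(0),\dots,x_\nu(n-1)$ from these states. Pass to a subsequence along which each $x_\nu(t)$ converges to a limit state $(z(t),\xi(t))$. Let $H_t$ be its set of abundant species, and let $d_t^*$ be its largest depth. Then $H_0\supset H_1\supset\cdots$.

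If $|H_0|=n$, no species is critical at time $0$. Propositions 3(i) and 2(ii) then join $x_\nu$ to $b$ in one transition for large $\nu$, a contradiction.

Otherwise, let $t\le n-1$ be the largest index such that $|H_t|\le n-1-t$. If $d_t^*=0$, Proposition 3(i) applies to $(z(t),\xi(t))$. If $d_t^*\ge1$, then $H_t\ne\emptyset$, so $t\le n-2$. By maximality of $t$,
$$
|H_{t+1}|\ge n-1-t\ge|H_t|,
$$
whence $H_{t+1}=H_t$. By Proposition 2(i), $z(t),\dots,z(n-1)$ is a feasible plan from $(z(t),\xi(t))$. Its length is at least $|H_t|\ge d^*_t$, so Proposition 3(iii) applies.

In both cases, Proposition 2(ii) joins $x_\nu(t)$ to $b$ in $d_t^*+1\le n-t$ transitions for large $\nu$. This is again a contradiction.

(ii) Only the first inclusion needs proof. If it fails along periods $h_\nu\to0$, extract a convergent sequence of counterexamples. By Proposition 2(i), its limit has a plan of length $m\ge d^*$ that is feasible for $Y+\varepsilon$. This plan is strictly feasible for $Y$, since the reserve of $i$ at time $t$ rises by $t\varepsilon/b_i$. Propositions 3(ii) and 2(ii) show that the counterexamples are viable for large $\nu$. $\square$

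### 3.4 Viability kernel in the presence of an alternating cycle

**Proposition 5.** *Let $\sigma$ contain an alternating cycle. There are a model with sign pattern $\sigma$ and a constant $c>0$ with the following properties.*

*(i) For every $k\ge1$, and for small $h$, the set $\mathbb V_k^h(Y+c/k)\cap B_2$ contains a state outside $\mathbb V^h(Y)$.*

*(ii) If the only nonzero signs of $\sigma$ are those of the cycle, there is $h_0>0$ such that $\mathbb V_k^h\cap B_2\ne\mathbb V^h\cap B_2$ for all $h\le h_0$ and all $k$.*

In the model, half of the species of the cycle are abundant and half are critical. The critical ones decline very slowly, and reducing the abundant ones makes matters worse before it makes them better.

**Proof.** Let the cycle be $j_1,i_1,\dots,j_\ell,i_\ell$, and put $j_{\ell+1}=j_1$, $J=\{j_a\}$ and $I=\{i_a\}$. Let $x^*$ equal $2$ on $J$ and $1$ elsewhere. Take $b=\mathbf 1$, $Y=0$, $\delta=1/(200n^2)$, and
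$$
\begin{aligned}
g_{i_a}(x)&=2-3x_{j_a}+x_{j_{a+1}}^2+\delta e_a(x),\qquad e_a(x)=n(2-x_{j_a})+\sum_{l\ne i_a}\sigma_{i_al}(x_l-x_l^*),\\
g_i(x)&=\max\{\tfrac32-x_i,\,0\}+\sum_{l\ne i}\sigma_{il}(x_l-1)\qquad(i\notin I).
\end{aligned}
$$
The sign pattern is $\sigma$. Condition (2) holds because $e_a(\mathbf 1)\ge n-\ell>0$.

Put $D(z)=\sum_{j\in J}(2-z_j)$. We claim that
$$
\mathbf 1\le z'\le z\le x^*\ \text{ and }\ D(z)\le\tfrac12\quad\Longrightarrow\quad\sum_aG_{i_a}(z,z')\le-\frac{D(z')}{50}. \tag{8}
$$
Indeed, with $\zeta=z^{1-s}z'^{\,s}$,
$$
\sum_ag_{i_a}(\zeta)=-\sum_{j\in J}(\zeta_j-1)(2-\zeta_j)+\delta\sum_ae_a(\zeta).
$$
Each product is nonnegative. For $s\le1/2$ we have $\zeta_j\ge\sqrt{3/2}>6/5$. The inequality of arithmetic and geometric means gives $2-\zeta_j\ge s(2-z_j')$. So the integral of the $j$-th product is at least $(2-z_j')/40$. The last term is at most $\delta\ell(n+1)D(z')\le D(z')/200$. This proves (8).

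(i) Put $c=1/(500\ell)$ and $\epsilon=c/k$. Let $z$ equal $2-\epsilon$ on $J$ and $1$ elsewhere. Let $\xi$ equal $1/(200\ell)$ on $I$ and $\infty$ elsewhere.

Since $e_a(z)\ge0$, we have $g_{i_a}(z)\ge-\epsilon$. For the catch thresholds $Y+\epsilon$, the constant plan of length $k$ therefore has reserves at least $1/(200\ell)-2k\epsilon>0$.

Now consider a plan of length $K$ that is feasible for $Y=0$. The total initial reserve is $1/200$. By (8) and induction on $t$,
$$
\sum_{s=1}^tD(z(s))\le\tfrac14\qquad(t\le K).
$$
As $D(z(s))\ge\ell\epsilon$, this gives $K\le125k$. By Proposition 2, for small $h$ the states (5) lie in $\mathbb V_k^h(Y+\epsilon)\cap B_2$ but not in $\mathbb V^h_{125k+1}(Y)$.

(ii) Now $g_i=\max\{3/2-x_i,0\}$ for $i\notin I$, and $g_{i_a}$ depends only on the coordinates in $J$. Given $k\ge1$, take $\epsilon$ as above. Start from the state equal to $2-\epsilon$ on $J$, to $e^{h/(200\ell)}$ on $I$, and to $1$ elsewhere. With zero efforts the coordinates in $J$ are constant, and this state belongs to $\mathbb V_k^h$.

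Along any acceptable path from it, put $P(t)=h^{-1}\sum_{i\in I}\log x_i(t)\ge0$. We show by induction that $D(x(t))\le1/2$, that the coordinates in $J$ do not increase, and that
$$
P(t)\le\frac1{200}-\frac{t\ell\epsilon}{50}. \tag{9}
$$
Assume this up to time $t$. Then $x(t)\in B_2$. For $j\in J$ we have $x_j(t)\ge3/2$, and so $x_j(t+1)\le x_j(t)$. By (3) and (8),
$$
0\le P(t+1)\le P(t)-\frac{D(x(t+1))}{50}+O(h), \tag{10}
$$
with a constant independent of $k$ and $t$. For $h$ below some fixed $h_0$, this gives $D(x(t+1))\le1/2$.

During the period, each $x_j$ with $j\in J$ solves a scalar autonomous equation, so it is monotone. It thus stays in $[3/2,2]$, where $g_j=0$, and is exactly exponential. Hence $G^h_{i_a}=G_{i_a}$ for this transition, and the $O(h)$ term in (10) can be dropped. Since $D(x(t+1))\ge\ell\epsilon$, (9) follows at time $t+1$.

By (9), no acceptable path from this state is infinite. $\square$

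The margin of order $1/k$ in (i) is the worst possible. For any model, let $C>\max_i b_i\max_{B_M\times B_M}|\Gamma_i|$. A plan of length $k$ in $B_M$ that is feasible for $Y+C/k$ is strictly feasible for $Y$, with final reserves at least $C/b_i$. It stays strictly feasible when $b$ is appended. By Proposition 2, $\mathbb V^h_k(Y+C/k)\cap B_M\subset\mathbb V^h(Y)$ for small $h$.

Propositions 4 and 5 together give the classification.

**Corollary 6.** *For a sign pattern $\sigma$ on $n$ species, the following are equivalent.*

*(a) The pattern $\sigma$ has no alternating cycle.*

*(b) For every model with pattern $\sigma$ and every $M$, there is $k$ such that $\mathbb V^h\cap B_M=\mathbb V_k^h\cap B_M$ for small $h$.*

*(c) Statement (b) holds with $k=n-1$.*

An alternating cycle involves at least four species. These properties therefore hold for all patterns with two or three species.

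### 3.5 Viability kernel for a food web

A *food web* is a pattern with $\sigma_{ij}=-\sigma_{ji}$. Draw an arc $j\to i$ when $j$ eats $i$, that is, when $\sigma_{ij}=-1$. Then $j$ helps $i$ exactly when $i\to j$ is an arc. Alternating chains are thus the directed paths with an even number of vertices, and alternating cycles are the directed cycles of even length.

**Corollary 7.** *A food web has the properties of Corollary 6 if and only if it has no directed cycle of even length. In that case Proposition 4(ii) holds with $m=\lfloor L/2\rfloor$, where $L$ is the number of species on a longest directed path.*

The existence of an even directed cycle can be decided in polynomial time (Robertson, Seymour and Thomas, 1999). The criterion can therefore be checked efficiently for food webs.

For general patterns, deciding that it fails is NP-complete. Indeed, Gutin, Sudakov and Yeo (1998) proved that it is NP-complete to decide whether a digraph with red and blue arcs has a simple directed cycle whose colours alternate. Such cycles of length two are detected directly. If there is none, read a red arc $j\to i$ as $\sigma_{ij}=-1$ and a blue arc $i\to j$ as $\sigma_{ij}=+1$. This gives a sign pattern with the same alternating cycles.

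### 3.6 Viability kernel for a Lotka–Volterra system

A *Lotka–Volterra model* has $g(x)=r+Ax$. The growth rates in Proposition 5 are not of this form, and the next result shows that they cannot be.

**Proposition 8.** *Consider a model in which every $g_i$ is concave on $\{x\ge b\}$, with no assumption on signs. For every $M$, there is $K$ such that $\mathbb V^h\cap B_M=\mathbb V^h_K\cap B_M$ for small $h$.*

**Proof.** Put $\phi_i=g_i-Y_i/b_i$ and $\gamma=\min_i\gamma_i$. Let $\Phi$ bound all the $|\phi_i|$ on $B_M$. From a limit state $(z,\xi)$ with $z\in B_M$, consider the plan
$$
w(t)=z+\frac tS(b-z),\qquad 0\le t\le S .
$$
Geometric and linear interpolation between consecutive points differ by $O(S^{-2})$. By concavity, for critical $i$,
$$
\Gamma_i(w(t),w(t+1))\ge\min\{\phi_i(z),0\}+\eta,\qquad \eta:=\frac{\gamma}{2S}-\frac C{S^2},
$$
where $C$ does not depend on $z$ or $S$. Fix $S$ so that $\eta>0$. The plan $w$ is then strictly feasible provided that
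$$
\text{each critical }i\text{ has }\phi_i(z)>-\eta\ \text{ or }\ \xi_i>S\Phi. \tag{11}
$$

Fix $N$ with $N\eta/2>S\Phi$. A plan in $B_M$ has total variation at most $nM$. We can therefore choose $K$ so that every plan of length $K$ in $B_M$ has a time $t\le K-N$ such that each $\phi_i$ varies by at most $\eta/2$ on the box between $z(t+N)$ and $z(t)$.

Suppose that there are states $x_\nu\in(\mathbb V_K^{h_\nu}\setminus\mathbb V^{h_\nu})\cap B_M$ with $h_\nu\to0$. Extract limit states $(z(t),\xi(t))$ along their paths, and take $t$ as above. The plan from time $t$ on is feasible by Proposition 2(i). So a species that is critical at time $t$ and has $\phi_i(z(t))\le-\eta$ satisfies $\xi_i(t)\ge N\eta/2$. Thus (11) holds at time $t$. By Proposition 2(ii), $x_\nu(t)$ is viable for large $\nu$, a contradiction. $\square$

We now show that both horizons in Proposition 4 are optimal. We use the logarithmic mean
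$$
\operatorname{Lm}(y,y')=\int_0^1y^{1-s}y'^{\,s}\,ds,
$$
which equals $(y-y')/\log(y/y')$ for $y\ne y'$. It is strictly increasing and unbounded in each argument. For a Lotka–Volterra model and a critical species $i$, along any plan,
$$
\Gamma_i\big(z(t),z(t+1)\big)=\gamma_i+\sum_jA_{ij}\Big(\operatorname{Lm}\big(z_j(t),z_j(t+1)\big)-b_j\Big). \tag{12}
$$

**Proposition 9.** *Consider any Lotka–Volterra model whose sign pattern has no alternating cycle and has $m\ge1$. There are $M$ and $\varepsilon>0$ such that, for small $h$, the set $\mathbb V^h_{m-1}(Y+\varepsilon)\cap B_M$ contains a state outside $\mathbb V^h_m(Y)$.*

Hence, for these models, the least horizon for which Proposition 4(ii) holds for all $M$ and $\varepsilon$ is exactly $m$. It does not depend on the sizes of the coefficients or on the thresholds.

**Proof.** Let $j_1,i_1,\dots,j_m,i_m$ be an alternating chain. If $j_c$ helped $i_a$ for some $c<a$, or harmed $i_a$ for some $c>a+1$, a segment of the chain would close into an alternating cycle. Therefore
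$$
A_{i_aj_c}\le0\quad(c\le a),\qquad A_{i_aj_c}\ge0\quad(c>a), \tag{13}
$$
with strict inequality for $c=a$ and for $c=a+1$.

Take $z$ equal to $b$ outside $\{j_1,\dots,j_m\}$. Let $w$ be the plan of length $m$ with $w_{j_c}(t)=z_{j_c}$ for $t<c$, and $w_{j_c}(t)=b_{j_c}$ for $t\ge c$. By (12) and (13), we can choose $z_{j_m},z_{j_{m-1}},\dots,z_{j_1}$ in this order, so large that
$$
\Gamma_{i_a}(w(t),w(t+1))\le-1\quad\text{for }t<a .
$$
For $t\ge a$, the same quantity is positive.

Put $\xi_a^*=-\sum_{t<a}\Gamma_{i_a}(w(t),w(t+1))\ge1$. For $\eta\ge0$, define a limit state by
$$
\xi_{i_a}=\xi^*_a+\eta\quad(a<m),\qquad \xi_{i_m}=\xi^*_m-\tfrac12,
$$
with $\xi=\infty$ on the other species. For $\eta>0$, the first $m-1$ steps of $w$ form a strictly feasible plan.

Suppose that, for $\eta=0$, there is a feasible plan $v$ of length $m$. We show by induction on $a$ that $v_{j_c}\ge w_{j_c}$ at all times, for all $c\le a$. This is clear for $a=1$. Assume it for some $a$.

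For $c>a$ and $t\le a$, we have $v_{j_c}(t)\le z_{j_c}=w_{j_c}(t)$. By (12) and (13), the reserve of $i_a$ at time $a$ is no larger along $v$ than along $w$. If $a<m$, the latter is zero. Equality must then hold, which forces $v_{j_{a+1}}(a)=z_{j_{a+1}}$ and continues the induction. If $a=m$, the reserve along $w$ is $-1/2$, a contradiction.

The set of plans of length $m$ is compact, so there is still no feasible one for some $\eta>0$. Fix this $\eta$. Choose $\varepsilon>0$ so that the first $m-1$ steps of $w$ remain strictly feasible for $Y+\varepsilon$. Now apply Proposition 2 to the states (5). $\square$

Without a margin, more than $m$ steps may be needed. A stock that has to be brought exactly to its threshold becomes critical in its turn.

**Proposition 10.** *Take $b=\mathbf 1$, $Y=0$, and*
$$
g_i(x)=2-x_{i+1}+\sum_{l\ge i+2}(x_l-1)\quad(i<n),\qquad g_n=1 .
$$
*This Lotka–Volterra model has no alternating cycle. There is $M$ such that, for small $h$, the set $B_M$ contains a state of $\mathbb V^h_{n-2}\setminus\mathbb V^h_{n-1}$.*

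**Proof.** All $\gamma_i$ equal $1$. Along an alternating chain, $j_{a+1}\ge i_a+2=j_a+1$, so there is no alternating cycle.

We prove by induction on $n$ that the state can be chosen with $x_1=1$, and with $x_2,\dots,x_n$ in a compact subinterval of $(1,\infty)$ independent of $h$. For $n=2$, take $x=(1,4)$. Since $\operatorname{Lm}(4,1)>2$, inequality (3) fails for species $1$ for every $x'$, when $h$ is small.

Let $n\ge3$. Species $2,\dots,n$ form the same model with $n-1$ species, and are not affected by species $1$. Let $(y_2,\dots,y_n)$, with $y_2=1$, be the state given by the induction hypothesis. Put $y_1=1$.

Along an acceptable path of $n-3$ transitions of this subsystem, $x_2\le1+O(h)$ and $x_l\ge1-O(h)$ at all instants, by (4). So $g_1>0$, and species $1$ grows if left unharvested. Hence $y\in\mathbb V^h_{n-3}\setminus\mathbb V^h_{n-2}$ for the full model. It remains to find a state $x$ whose only acceptable successor is $y$.

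*Construction of $x$.* Put $x_1=1$. Let $(x_3,\dots,x_n)$ be the point that the unharvested flow of species $3,\dots,n$ carries to $(y_3,\dots,y_n)$ in time $h$. Then $x_l=y_l+O(h)$ for $l\geq3$, and
$$
G_1^h(x,y)=2-\operatorname{Lm}(x_2,1)+\sum_{l\ge3}(y_l-1)+O(h).
$$
This is positive for $x_2=2$, and negative for a large value of $x_2$ independent of $h$. Choose $x_2$ in between so that it vanishes. The transition $x\to y$ is then acceptable, and (3) is an equality for every $i\ne2$.

*Uniqueness of the successor.* Let $x\to x'$ be acceptable, and put $\Delta=\log x'-\log y$. Then $\Delta_1,\Delta_2\ge0$. By (4), the solutions for $(x,x')$ and $(x,y)$ differ by $s\Delta+O(h|\Delta|)$. It follows that $G^h(x,x')-G^h(x,y)=O(|\Delta|)$. By the mean value theorem, it also follows that
$$
G^h_1(x,x')-G_1^h(x,y)=-\lambda_2\Delta_2+\sum_{l\ge3}\lambda_l\Delta_l+O(h|\Delta|),
$$
where the $\lambda_l$ lie in a fixed compact subinterval of $(0,\infty)$.

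For $i\ne2$, subtracting the two instances of (3) gives
$$
\Delta_i\le h\big(G_i^h(x,x')-G_i^h(x,y)\big)=O(h|\Delta|).
$$
So $|\Delta_1|=O(h|\Delta|)$, and $\Delta_l\le-|\Delta_l|+O(h|\Delta|)$ for $l\ge3$. The inequality for $i=1$ now gives
$$
0\le\Delta_1/h\le-\sum_{l\ge2}\lambda_l|\Delta_l|+O(h|\Delta|).
$$
For small $h$, this forces $\Delta=0$. $\square$

## 4 Numerical application to the hake–anchovy couple

With two species, Proposition 4 preserves the one-step result of Ocaña et al. (2009), but the kernel itself changes. Take anchovy as species $1$ and hake as species $2$, with
$$
g_1=R-1-\frac R\kappa x_1-\alpha x_2,\qquad g_2=L_0-1+\beta x_1 .
$$
Their model is the Euler scheme of this system with a step of one year. Their parameters, in tonnes and years, are
$$
R=2.25,\quad L_0=0.945,\quad \kappa=67\,113\,000,\quad \alpha=1.220\times10^{-6},\quad \beta=4.845\times10^{-8}.
$$
Their thresholds are $b=(7\,000\,000,\ 200\,000)$ and $Y=(2\,000\,000,\ 5\,000)$, and these satisfy (2).

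Suppose that anchovy is at its threshold. How much hake is compatible with viability? Put
$$
\bar x_2=\frac1\alpha\Big(R-1-\frac{R\,b_1}{\kappa}-\frac{Y_1}{b_1}\Big)\approx598\,000\text{ t}.
$$
For the Euler scheme with any step, their formula says that a state $(b_1,x_2)$ with $x_2\ge b_2$ is viable exactly when $x_2\le\bar x_2$.

For the exact flow, apply Proposition 2 and (12) with anchovy as the only critical species and $\xi_1=0$. The best plan brings hake to $b_2$ at once. The state is therefore viable for small $h$ if $\operatorname{Lm}(x_2,b_2)<\bar x_2$, and it is not viable for small $h$ if $\operatorname{Lm}(x_2,b_2)>\bar x_2$. Equality holds at
$$
x_2\approx1\,336\,000\text{ t}.
$$
Counting the relief that hake fishing brings to anchovy within the period thus more than doubles the tolerable hake biomass, and the gap persists as $h\to0$. This is only an illustration. The parameters were fitted to a yearly model, and we do not claim that one year is a small period in our sense.

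## 5 Conclusion

For short periods, and under the strict growth condition (2), the signs of the interactions decide whether every model has a viability algorithm of bounded length on bounded sets. The only obstruction is an alternating cycle, which in a food web is an even directed cycle. In its absence, $n-1$ periods of foresight give the kernel exactly. With an arbitrarily small margin on catches, $m$ periods are enough; for a food chain of $n$ species, this is $\lfloor n/2\rfloor$.

Our results have limits. The bound on the period comes from compactness and is not explicit. The constraints are imposed only at the sampling dates. We have not treated equality in (2). Finally, for a given Lotka–Volterra model without alternating cycles, the exact number of steps on large boxes lies between $m$ and $n-1$, and we have not determined it in general.
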